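# Exponential Speed-Up from Mini-Batch Selection in Contrastive Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Training on high-loss mini-batches is a common way to accelerate contrastive learning. Cho et al. analyzed one such method, Ordered SGD (OSGD), and found a constant-factor gain over SGD in a four-point example. We show that the gain is exponential when the embedding dimension is at least the number of samples. From every aligned full-rank initialization, taking the harder of two random mini-batches gives error $\exp(-\Omega(T/\log T))$ after $T$ steps. SGD has error $\Omega(T^{-1/2})$ with constant probability under every deterministic learning-rate schedule. The cause is that all mini-batch losses are tied at the optimum, which gives the objective of OSGD a sharp minimum. Global convergence follows from a potential function that controls every sequence of batches, although the loss is non-convex. We also show that ties can be harmful: in low dimension, OSGD can converge at the same fast rate to a strict saddle of the full-batch loss.

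## 1 Introduction

A contrastive loss compares each sample with the others in its mini-batch, so the choice of batches is part of the optimization problem. Cho et al. [1] studied this choice for $N$ pairs of unit vectors in $\mathbb R^d$ and batches of size $B$. For $N\le d+1$, they proved that the average of all $\binom NB$ batch losses has the same minimizer as the full-batch loss, the simplex equiangular tight frame (ETF). To reach it sooner they used OSGD [2], which draws $k$ batches and keeps the $q$ hardest.

Their comparison with SGD concerns $N=4$ and $d=B=2$. It gives a speed-up of about four, assuming that two lower bounds are tight. For general $N$, they give an $\widetilde O(T^{-1/2})$ bound on the squared gradient of a rank-weighted loss.

The ETF has a property that this analysis does not use: *every batch has the same loss there*. Near the ETF, the ranking of two batches is therefore decided by the optimization error alone, however small that error is. We ask whether this changes the rate of convergence.

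**Main Contributions.** We show that it does. First, we prove a global regret bound for any batch selection rule. Second, we prove an exponential separation between OSGD and SGD. Third, we show that the same mechanism makes many symmetric configurations attract OSGD, including suboptimal ones.

**Theorem 1 (informal).** *Let $d\ge N\ge2B$, and start both views at the same linearly independent vectors. OSGD reaches error $\varepsilon$ in $O(\log\frac1\varepsilon\log\log\frac1\varepsilon)$ steps, with a prefactor polynomial in $N$. SGD needs $\Omega(\varepsilon^{-2})$ steps under every deterministic schedule (see Secs. 4 and 5).*

**Theorem 2 (informal).** *The fast rate also holds for independent random initialization of the two views in high dimension, and locally at every regular polytope with at least $2B$ vertices. It holds locally at certain strict saddles of the full-batch loss as well (see Sec. 6).*

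## 2 Related Work

**Optimal embeddings.** Optimality of the ETF is due to Lu and Steinerberger [3]. It has been extended to mini-batch losses and other contrastive losses [1, 4, 5], and to supervised hard-negative sampling [6]. Yaras et al. [7] prove a benign landscape for cross-entropy with normalized features. These results describe minimizers and critical points, whereas we bound the number of mini-batch steps.

**Loss-based selection.** Kawaguchi and Lu [2] prove sublinear rates for OSGD. Das et al. [8] compare greedy selection with SGD on smooth convex losses. Their bound improves the early phase by a problem-dependent constant and leaves an error floor. Linear rates are known for greedy selection when all sampled constraints can be satisfied together [9], and for a teacher who knows the optimum [10]. Here the batch gradients do not vanish at the optimum, and the selection rule only compares losses.

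**Sharp minima.** Geometric step decay is a classical way to exploit sharpness [11]. Davis, Drusvyatskiy and Charisopoulos [12] obtain local rates of this kind for stochastic weakly convex problems, and our Lemma 3 is a variant of their argument. Their results do not give ours. We start far from the optimum, and for $d\ge N$ our objective grows only quadratically in some embedding directions.

**Matrix scaling.** Our potential contains the variational problem that Marshall and Olkin [13] used for symmetric matrix scaling. Measuring progress by such a capacity and the AM–GM inequality is standard for scaling algorithms [14].

## 3 Problem Setting

We use the model of [1], with $N\ge2B\ge4$ throughout. A state is a pair $x=(U,V)$ of $d\times N$ matrices with unit columns $u_i,v_i$. It is *aligned* if $U=V$. The loss of a batch $\mathcal B\subset[N]$ of size $B$ is the following convex function of $X=U^\top V$:

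$$\ell_{\mathcal B}=\frac1B\sum_{i\in\mathcal B}\Big(\log\sum_{j\in\mathcal B}e^{X_{ij}}+\log\sum_{j\in\mathcal B}e^{X_{ji}}-2X_{ii}\Big).$$

Let $\bar{\mathcal L}$ be its average over all batches. The full-batch loss is the same formula with $B=N$.

Matrix norms are Frobenius norms. Put
$$\kappa=\frac N{N-1}\le\frac43,\qquad \Pi=I-\frac{\mathbf 1\mathbf 1^\top}N,\qquad G^\star=\kappa\Pi .$$
For $d\ge N-1$, the minimizers of $\bar{\mathcal L}$ and of the full-batch loss are the aligned ETFs, which are the states with $X=G^\star$ [1, 3]. There every batch has loss $\ell^\star=2\log(1+(B-1)e^{-\kappa})$. As in the experiments of [1], we measure
$$\operatorname{err}(x)=\|U^\top V-G^\star\|.$$

Step $t$ chooses an average $\ell_t$ of batch losses and sets
$$x_{t+1}=\operatorname{normalize}\big(x_t-\eta_t\nabla\ell_t(x_t)\big).\tag{1}$$
Normalization acts on columns. A column that would become zero is left unchanged.

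- **SGD** draws one uniform batch, independently at each step.
- **OSGD** draws $k$ distinct uniform batches and averages the $q$ with the largest losses, breaking ties arbitrarily. We assume $k\ge2q$. The simplest case is $k=2$, $q=1$.

Let $\widetilde{\mathcal L}(x)$ be the expected average loss of the batches that OSGD keeps at $x$. This is the weighted contrastive loss of [1], and $\widetilde{\mathcal L}\ge\bar{\mathcal L}$.

Our fast rates use a horizon $T=3n$, a failure probability $\delta\in(0,1)$, a number $\Lambda\ge\log(4T/\delta)$, and a schedule that is first constant and then geometric:
$$\eta_t=\eta\,(1-\gamma)^{\max(t-2n,\,0)}.\tag{2}$$

## 4 Global Convergence Under Arbitrary Batch Selection

The contrastive loss is not geodesically quasi-convex [1, Lem. 2]. Nevertheless, aligned trajectories satisfy the regret bound familiar from convex optimization. The following potential replaces the squared distance to the optimum.

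**Definition 1 (Potential).** Let $\operatorname{gm}(a)$ be the geometric mean of a positive vector $a$. For positive definite $G$ with unit diagonal, set
$$\operatorname{cap}(G)=\inf_{a>0}\frac{a^\top Ga}{N\operatorname{gm}(a)^2},\qquad D(G)=\log\frac{\kappa^{N-1}\operatorname{cap}(G)}{\det G}.$$

Lemma 2 in the appendix shows that $D\ge0$. Taking $a=\mathbf 1$ gives $D(G)\le1+\log(N/\det G)$.

**Lemma 1 (One step).** *Let $U=V$ have rank $N$, and put $G=U^\top U$ and $\Delta=G-G^\star$. Take a step of size $\eta\le1/16$ on any average $\ell$ of batch losses, and let $g=\langle\nabla_X\ell(G),\Delta\rangle$. Then $g\ge\ell(G)-\ell^\star$ and $|g|\le2\min(2,\|\Delta\|)$. The new state is aligned and has rank $N$, and its Gram matrix $G'$ satisfies*
$$D(G')\le D(G)-\frac{2\eta}{\kappa}\,g+48\eta^2,\tag{3}$$
$$\log\det G'+\kappa D(G')\le\log\det G+\kappa D(G)-\frac{\eta}{5N}.\tag{4}$$

*Proof Outline.* Before normalization, the step multiplies $U$ by a matrix whose inverse is entrywise nonnegative. By AM–GM, this cannot increase the capacity. The remaining changes in $D$ are explicit. Details are in Appendix A.

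Write $G_t$ for the Gram matrix at time $t$, and $D_0=D(G_0)$. Summing (3) and using $D\ge0$ proves the following.

**Theorem 3 (Regret bound).** *Suppose $U_0=V_0$ has rank $N$ and $\eta_t\le1/16$. For every sequence of batches, however it is chosen,*
$$\sum_{t<T}\eta_t\big(\ell_t(x_t)-\ell^\star\big)\le D_0+32\sum_{t<T}\eta_t^2 .$$

Taking expectations gives a rate of convergence to the global minimum value.

**Corollary 1.** *In this setting, sample $t^\star<T$ with probability proportional to $\eta_t$. Then OSGD satisfies*
$$\mathbb E\,\widetilde{\mathcal L}(x_{t^\star})-\ell^\star\le\frac{D_0+32\sum_t\eta_t^2}{\sum_t\eta_t},$$
*and SGD satisfies the same bound with $\bar{\mathcal L}$ in place of $\widetilde{\mathcal L}$.*

## 5 Exponential Separation Between OSGD and SGD

This section has three results, proved in Appendix B.

- The weighted loss grows linearly in the error (Thm. 4).
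- OSGD converges globally at a nearly geometric rate (Thm. 5).
- No deterministic schedule lets SGD beat $T^{-1/2}$ (Thm. 6).

### 5.1 Sharpness of the Weighted Contrastive Loss

**Theorem 4 (Sharpness).** *Every aligned state satisfies*
$$\widetilde{\mathcal L}(x)-\ell^\star\ge\frac{\operatorname{err}(x)}{10BN^2}.$$

*Proof Outline.* The larger of two losses is their mean plus half their absolute difference. A second-moment computation shows that the expected difference is of first order in the error.

**Remark 1.** Theorem 4 implies that $\widetilde{\mathcal L}$ is not differentiable at the ETF. The Lipschitz-gradient claim in Appendix B.3 of the arXiv version of [1] treats the ranking of batches as locally constant, and it fails at such ties. We do not use that claim.

### 5.2 Upper Bound for OSGD

**Theorem 5 (Fast global convergence).** *Suppose $U_0=V_0$ has rank $N$. Run OSGD with schedule (2) and*
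$$\mu=\frac1{200BN^2},\qquad\eta=\frac{\mu}{2000\Lambda\sqrt N},\qquad\gamma=\frac{\mu^2}{4000\Lambda}.$$
*If $\gamma n\ge4N(1+D_0)$, then $\operatorname{err}(x_T)\le3e^{-\gamma n}$ with probability at least $1-\delta$.*

Thus $O(K\log(K/\delta))$ steps suffice for error $\varepsilon$, where
$$K=B^2N^4\big(N(1+D_0)+\log(1/\varepsilon)\big).$$
The number $\binom NB$ of batches does not enter.

*Proof Outline.* By (4), the constant phase makes $\det G$ exponentially small. After that, $\sqrt D$ is comparable to the error near the optimum. Theorem 4 and (3) then give $\sqrt D$ a downward drift proportional to the step size, so it keeps pace with geometrically decreasing steps.

### 5.3 Lower Bound for SGD

**Theorem 6 (Every schedule is slow).** *Let $d\ge N-1$. There is $c=c(N,B)>0$ such that, for every initial state, every $T\ge1$, and all deterministic step sizes $\eta_t\ge0$, SGD satisfies*
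$$\mathbb P\Big(\operatorname{err}(x_T)\ge\frac{c\,\operatorname{err}(x_0)}{\sqrt T}\Big)\ge\frac1{10}.$$

*Proof Outline.* A large step leaves a constant error with probability at least one half. Removing a constant error by small steps requires a constant total step length. Those steps inject noise of variance $\Omega(1/T)$.

## 6 Unaligned Initializations and the Regime $N>d+1$

Here we take $k=2$ and $q=1$, and allow $U\ne V$. The proofs are in Appendix C.

**Definition 2 (Group-balanced [15]).** A set of distinct unit vectors is *group-balanced* if, for each member $u$, the orthogonal maps that preserve the set and fix $u$ have only the multiples of $u$ as common fixed vectors.

The vertices of every regular polytope are group-balanced and have algebraic inner products. Examples include the cross-polytope studied in [1] and the square of their toy example.

**Theorem 7 (Fast local convergence).** *Let $U^\circ$ be a simplex ETF, or a group-balanced configuration that spans $\mathbb R^d$ and has algebraic inner products. Put*
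$$\rho(x)=\min_{Q\in O(d)}\|x-(QU^\circ,QU^\circ)\|.$$
*There are $c_1,c_2,c_3>0$, depending only on $U^\circ$ and $B$, with the following property. If $\rho(x_0)\le c_3\sqrt\delta$, then OSGD with schedule (2), $\eta=c_1/\Lambda$ and $\gamma=c_2/\Lambda$ satisfies $\rho(x_T)\le e^{-\gamma n}$ with probability at least $1-2\delta/3$.*

*Proof Outline.* Among aligned states of the same rank, every perturbation other than a rotation breaks a tie and increases $\widetilde{\mathcal L}$ at first order. The remaining directions carry no additive noise and contract during the constant phase.

The first consequence removes the alignment assumption in high dimension. Let $c_1,c_2$ be the constants for the ETF in $\mathbb R^{2N}$.

**Corollary 2 (Independent initialization).** *There is $K=K(N,B,\delta)$ such that the following holds whenever $d$, $\Lambda$ and $n/\Lambda$ are at least $K$. Start from $2N$ independent uniform unit vectors and use the schedule of Theorem 7. Then $\operatorname{err}(x_T)\le2\sqrt N e^{-\gamma n}$ with probability at least $1-\delta$.*

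The second consequence uses the fact that Theorem 7 does not require $U^\circ$ to be optimal. A *strict saddle* is a critical point whose Hessian has a negative eigenvalue.

**Corollary 3 (Attracting saddles).** *Fix $B$, and let $U^\circ$ consist of the two poles of the unit sphere in $\mathbb R^3$ and a regular $m$-gon on its equator. For all large $m$, the state $(U^\circ,U^\circ)$ is a strict saddle of both $\bar{\mathcal L}$ and the full-batch loss. It nevertheless attracts OSGD in the sense of Theorem 7.*

## 7 Conclusion

Ties between batch losses determine how OSGD behaves near symmetric embeddings. For $d\ge N$, one extra loss evaluation per step reduces the number of steps from polynomial to nearly logarithmic in $1/\varepsilon$. For $N>d+1$, the same ties can hold the algorithm at a saddle.

## Limitations

1. We use the free-embedding model of [1] at temperature one and report no experiments. The constants in Theorem 5 are not optimized, so the separation concerns high accuracy.
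2. Theorem 6 covers the last iterate of SGD with independent batches and a deterministic schedule. It does not cover reshuffling, averaging, adaptive steps or variance reduction.
3. We do not prove global convergence from every unaligned initialization, and the constants in Sec. 6 are not explicit.

## Organization of the Appendix

1. Appendix A proves Lemma 1 and compares the potential with the error.
2. Appendix B proves Theorems 4–6.
3. Appendix C proves Theorem 7 and its corollaries.

We write $\operatorname{grad}$ for the Riemannian gradient on the product of spheres. By smoothness and compactness, a step of size $\eta\le1/16$ from $x$ to $x'$, and any two states $x,y$, satisfy
$$x'=x-\eta\operatorname{grad}\ell(x)+O(\eta^2),\qquad\langle\operatorname{grad}\ell(x),x-y\rangle=\ell(x)-\ell(y)+O(\|x-y\|^2).\tag{5}$$

## A Proofs of Results From Section 4

**Proof of Lemma 1.** Let $A=-\nabla_X\ell(G)$. For a single batch, $A=(2I_{\mathcal B}-P-P^\top)/B$, where $P$ is supported on $\mathcal B\times\mathcal B$ and
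$$P_{ij}=e^{G_{ij}}/Z_i,\qquad Z_i=\sum_{j\in\mathcal B}e^{G_{ij}}.$$
So for any average of batches, $A$ is symmetric, has nonpositive off-diagonal entries, and satisfies
$$\mathbf 1^\top A\mathbf 1=0,\qquad \frac2{1+e^2}\le\operatorname{tr}A\le2,\qquad\sum_{i,j}|A_{ij}|=2\operatorname{tr}A .$$
In particular, $\|A\|$ and $\|UA\|$ are at most $2\operatorname{tr}A\le4$, and $\langle A,G^\star\rangle=\kappa\operatorname{tr}A$. Convexity gives $g\ge\ell(G)-\ell^\star$. Since $\Delta$ has zero diagonal, $|g|\le2\max_{i,j}|\Delta_{ij}|\le2\min(2,\|\Delta\|)$.

Both views are updated to $U'=UMR^{-1}$, where $M=I+\eta A$ and $R$ is the diagonal matrix of column norms of $UM$. The matrix $M$ is positive definite, so $U'$ has rank $N$. A positive definite matrix with nonpositive off-diagonal entries has an entrywise nonnegative inverse. Hence $b=M^{-1}a>0$ for every $a>0$.

By AM–GM and the inequality $b_i/b_j+b_j/b_i\ge2$,
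$$\frac{\operatorname{gm}(a)}{\operatorname{gm}(b)}\le\frac1N\sum_i\frac{a_i}{b_i}=\frac1N\sum_{i,j}M_{ij}\frac{b_j}{b_i}\le\frac1N\sum_{i,j}M_{ij}=1 .$$
Since $U'(Rb)=Ua$, testing $\operatorname{cap}(G')$ with $Rb$ gives $\operatorname{cap}(G')\le\operatorname{cap}(G)(\det R)^{-2/N}$. Also $\det G'=\det G\,(\det M/\det R)^2$. Therefore
$$D(G')-D(G)\le\frac2\kappa\log\det R-2\log\det M.\tag{6}$$

For $|s|\le1/2$ we have $s-s^2\le\log(1+s)$, and $\log(1+s)\le s$ for all $s>-1$. Thus
$$2\log\det R\le\|UM\|^2-N\le2\eta\langle A,G\rangle+16\eta^2,\qquad\log\det M\ge\eta\operatorname{tr}A-\eta^2\|A\|^2 .$$
Substituting into (6) proves (3).

By (6) and the formula for $\det G'$, the change in $\log\det G+\kappa D(G)$ is at most $-\frac2{N-1}\log\det M$. Since $\|A\|^2\le8\operatorname{tr}A$, we have $\log\det M\ge\frac\eta2\operatorname{tr}A\ge\eta/9$. This proves (4). ∎

**Lemma 2.** *Let $G$ be positive definite with unit diagonal, and let $\varepsilon=\|G-G^\star\|$.*

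*(a) $D(G)\ge0$, and $\min(\varepsilon,2)\le5\sqrt{D(G)}$.*

*(b) If $\varepsilon\le1/(10\sqrt N)$, then $D(G)\le28\varepsilon^2+\min(\varepsilon,\det G)$.*

*Proof.* Let $\lambda_1\ge\dots\ge\lambda_N$ be the eigenvalues of $G$, and put $\phi(y)=y-1-\log y$. For a unit vector $a>0$, let $s=a^\top Ga$. Let $\kappa y_1,\dots,\kappa y_{N-1}$ be the eigenvalues of the compression of $G$ to $a^\perp$. A Schur complement gives $\det G\le s\prod_i\kappa y_i$, and the trace gives $\sum_i y_i=N-1-s/\kappa$. Hence
$$\log\frac{\kappa^{N-1}s}{N\operatorname{gm}(a)^2\det G}\ge S_1+S_2,\tag{7}$$
where
$$S_1=-\log\big(N\operatorname{gm}(a)^2\big),\qquad S_2=-\sum_i\log y_i=\sum_i\phi(y_i)+\frac s\kappa .$$
Equality holds in (7) when $a$ is an eigenvector.

(a) Put $\Pi_a=I-aa^\top$. By AM–GM,
$$S_1\ge1-(\mathbf 1^\top a)^2/N=\tfrac12\|\Pi_a-\Pi\|^2.$$
Next, $(y-1)^2\le2\max(y,1)\phi(y)$ and $\|Ga\|^2\le\lambda_1s$. Since $\lambda_1\ge1$,
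$$\|G-\kappa\Pi_a\|^2\le\kappa^2\sum_i(y_i-1)^2+2\|Ga\|^2\le2\kappa^2\lambda_1S_2 .$$
These bounds give $\varepsilon^2\le4\kappa^2\lambda_1(S_1+S_2)$. Take the infimum over $a$ and use $\lambda_1\le\kappa+\varepsilon$ to obtain
$$D(G)\ge\frac{\varepsilon^2}{4\kappa^2(\kappa+\varepsilon)}\ge\frac{\min(\varepsilon,2)^2}{25}.$$

(b) The Hoffman–Wielandt inequality gives $\sum_{i<N}(\lambda_i-\kappa)^2+\lambda_N^2\le\varepsilon^2$. Let $a$ be a unit eigenvector for $\lambda_N$ with $\mathbf 1^\top a\ge0$. From $\kappa\Pi a=\lambda_Na-(G-G^\star)a$ we get $\|\Pi a\|\le2\varepsilon$. So $\sqrt N a=\mathbf 1+z$ with $\|z\|\le3\sqrt N\varepsilon\le0.3$. In particular, $a>0$.

Since $\sum_i(2z_i+z_i^2)=0$,
$$S_1=-\frac2N\sum_i\log(1+z_i)\le\frac3N\|z\|^2\le27\varepsilon^2.$$
Also $\phi(y_i)\le(y_i-1)^2$, so $S_2\le\varepsilon^2+\lambda_N$. Equality in (7) now gives $D(G)\le28\varepsilon^2+\lambda_N$. Finally, $\lambda_N\le\varepsilon$, and
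$$\det G/\lambda_N=\kappa^{N-1}e^{-S_2}\ge2e^{-\varepsilon^2-\varepsilon}\ge1 .\qquad∎$$

## B Proofs of Results From Section 5

### B.1 Proof of Theorem 4

Let $\Delta=U^\top U-G^\star$ and $Y_{\mathcal B}=\sum_{i,j\in\mathcal B}\Delta_{ij}$. Convexity at $G^\star$ gives
$$\ell_{\mathcal B}-\ell^\star\ge wY_{\mathcal B},\qquad w=\frac2{B(e^\kappa+B-1)}\ge\frac2{5B(B-1)}.$$
Let $Y$ be the value of $Y_{\mathcal B}$ on a uniform batch. Its mean is a positive multiple of $\mathbf 1^\top\Delta\mathbf 1=\|U\mathbf 1\|^2\ge0$.

Pair up the first $2q$ draws of OSGD. The mean of the $q$ largest losses is at least the mean of the $q$ pairwise maxima. Thus $\widetilde{\mathcal L}-\ell^\star\ge w\,\mathbb E\max(Y,Y')$, where $Y,Y'$ come from two distinct uniform batches.

Drawing the two batches independently can only decrease $\mathbb E|Y-Y'|$. Jensen's inequality therefore gives $\mathbb E|Y-Y'|\ge\mathbb E|Y-\mathbb EY|\ge\mathbb E|Y|-\mathbb EY$. Since $|Y|\le B\|\Delta\|$, for $\Delta\ne0$ we have
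$$\mathbb E\max(Y,Y')=\mathbb EY+\tfrac12\mathbb E|Y-Y'|\ge\tfrac12\mathbb E|Y|\ge\frac{\mathbb EY^2}{2B\|\Delta\|}.$$

Let $p_j$ be the probability that a uniform batch contains $j$ given indices. Expanding the square,
$$\mathbb EY^2=p_4(\mathbf 1^\top\Delta\mathbf 1)^2+4(p_3-p_4)\|\Delta\mathbf 1\|^2+2(p_2-2p_3+p_4)\|\Delta\|^2 .$$
The first two terms are nonnegative. The number $p_2-2p_3+p_4$ is the probability of containing two given indices and missing two others. As $N\ge2B$, it equals
$$\frac{B(B-1)(N-B)(N-B-1)}{N(N-1)(N-2)(N-3)}\ge\frac{B(B-1)}{4N^2}.$$
Hence
$$\mathbb EY^2\ge\frac{B(B-1)}{2N^2}\|\Delta\|^2.\tag{8}$$
Combining these estimates proves the theorem. ∎

Inequality (8) holds for every symmetric $\Delta$ with zero diagonal. It is a quantitative form of the full rank of the pair–batch inclusion matrix [16].

### B.2 Proof of Theorem 5

The next lemma keeps a process with downward drift below a decreasing barrier. We write $\mathbb E_t$ for expectation given the history up to time $t$.

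**Lemma 3.** *Let $\rho_t\ge0$ be adapted, with*
$$\rho_{t+1}^2\le\rho_t^2-2\eta_t\rho_t\xi_t+L^2\eta_t^2,\qquad|\xi_t|\le L .$$
*Let $b_t>0$ and $\mu_t\in(0,L]$ be deterministic, with*
$$\rho_0\le\frac{b_0}2,\qquad\eta_t\le\frac{\mu_tb_t}{20L^2\Lambda},\qquad0\le b_t-b_{t+1}\le\frac{\eta_t\mu_t}2 .$$
*Let $\tau$ be a stopping time, and suppose $\mathbb E_t\xi_t\ge\mu_t$ whenever $t<\tau$ and $b_t/2\le\rho_t\le b_t$. Then the first time $\tau_0$ with $\rho_t>b_t$ satisfies $\mathbb P(\tau_0\le\min(T,\tau))\le\delta/3$.*

*Proof.* Put $F_t=(\rho_t/b_t)^{2\Lambda}$ and consider $t<\min(\tau,\tau_0)$. The assumptions give $L\eta_t\le b_t/20$ and $b_{t+1}\ge39b_t/40$.

If $\rho_t<b_t/2$, then $\rho_{t+1}\le\rho_t+L\eta_t\le0.6\,b_{t+1}$, so $F_{t+1}\le e^{-\Lambda}$.

Otherwise let $s=\eta_t/\rho_t$. Then $\eta_t/b_t\le s\le\mu_t/(10L^2\Lambda)$, and
$$F_{t+1}\le F_t\exp\big(\Lambda(-2s\xi_t+L^2s^2+1.1s\mu_t)\big).$$
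Hoeffding's lemma gives
$$\mathbb E_tF_{t+1}\le F_t\exp\big(\Lambda s(-0.9\mu_t+3\Lambda L^2s)\big)\le F_t.$$

In both cases $\mathbb E_tF_{t+1}\le F_t+e^{-\Lambda}$. Thus $\mathbb EF_{\min(T,\tau,\tau_0)}\le(T+1)e^{-\Lambda}\le\delta/3$. Since $F_{\tau_0}>1$, Markov's inequality finishes the proof. ∎

We apply the lemma with $\rho_t=\sqrt{D(G_t)}$, $\xi_t=g_t/(\kappa\rho_t)$, $L=10$ and $\tau=\infty$. Lemmas 1 and 2(a) give the recursion and the bound $|\xi_t|\le10$.

**The barrier.** Put $r=N^{-1/2}$ and $b_0=2\sqrt{1+D_0}$, and define
$$b_{t+1}=\begin{cases}b_t,&t<n,\\ \max(r,\;b_t-\gamma r^2/b_t),&n\le t<2n,\\ (1-\gamma)b_t,&2n\le t<3n.\end{cases}$$
In the middle phase, $b_t^2$ falls by at least $\gamma r^2$ per step until $b_t=r$. Since $\gamma nr^2\ge b_0^2$, we have $b_{2n}=r$.

Set $\mu_t=\mu\min(1,r/b_t)$. Then
$$\eta_t=\frac{\mu_tb_t}{2000\Lambda},\qquad\frac{\eta_t\mu_t}2=\frac{\gamma\min(b_t,r)^2}{b_t}\ge b_t-b_{t+1},$$
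as the lemma requires.

**The determinant.** We have $\eta/(5N)=80B\sqrt N\,\gamma\ge320\gamma$ and $\gamma n\ge2D_0+\log(8N)$. Using (4), $D\ge0$ and $\det G_0\le1$, we obtain for all $t\ge n$
$$\log\det G_t\le2D_0-320\gamma n\le-\log(8N)-4\gamma n\le\log(b_T^2/8).\tag{9}$$

**The drift.** Suppose $b_t/2\le\rho_t\le b_t$, and write $\varepsilon_t=\operatorname{err}(x_t)$. We claim that $\varepsilon_t\ge\frac1{10}\min(\rho_t,r)$. If not, Lemma 2(b) gives
$$\rho_t^2\le0.28\rho_t^2+\min(\varepsilon_t,\det G_t).$$
For $t<n$, the last term is at most $\rho_t^2/2$ because $\rho_t\ge1$. For $t\ge n$, the same bound follows from (9). Either case is a contradiction.

By the claim and Theorem 4,
$$\mathbb E_t\xi_t\ge\frac{\varepsilon_t}{10BN^2\kappa\rho_t}\ge\mu_t.$$
Lemma 3 now gives $\rho_T\le b_T\le\frac12e^{-\gamma n}$ with probability at least $1-\delta$. Lemma 2(a) turns this into the stated error bound. ∎

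### B.3 Proof of Theorem 6

The iterates stay in the span of the initial columns, so we may assume $d\le2N$. All constants then depend only on $N$ and $B$. A step of any size $\eta$ changes the state and the error by $O(\eta)$.

We first compute one step. Suppose the $\mathcal B\times\mathcal B$ block of $X$ equals that of $G^\star$. Then $u_i=v_i$ on $\mathcal B$. The batch mean $\bar u$ satisfies $0<\|\bar u\|<1$ and is orthogonal to each $u_i-\bar u$. With $w$ as in B.1, the unnormalized updated columns are
$$\bar u+(1+\eta Bw)(u_i-\bar u),\qquad i\in\mathcal B.\tag{10}$$
After normalization, their mutual inner products are strictly decreasing in $\eta\in[0,\infty]$, with nonzero derivative at $\eta=0$.

**Claim 1 (Large steps).** *For each $a>0$ there is $\beta>0$ such that, from any state, an SGD step of size at least $a$ leaves error greater than $\beta$ with probability at least $1/2$.*

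There is $\beta>0$ such that the block of the chosen batch cannot be within $\beta$ of that of $G^\star$ both before and after the step. To see this, write the step as $\operatorname{normalize}((1-s)x-s\nabla\ell_{\mathcal B})$ with $s=\eta/(1+\eta)\in[\frac a{1+a},1]$. If no such $\beta$ existed, compactness would give a limit that contradicts (10).

Suppose that two disjoint batches $\mathcal B,\mathcal B'$ each lead to error at most $\beta$. The step on $\mathcal B'$ leaves the $\mathcal B$-block unchanged, so that block was already within $\beta$. This contradicts the assumption on $\mathcal B$. Averaging over a uniform pair of disjoint batches proves the claim.

**Claim 2 (Small steps).** *There are $\theta,c>0$ such that, from any state, SGD steps with $\sum_t\eta_t\le\theta$ leave error at least $c\sigma$ with probability at least $1/10$, where $\sigma^2=\sum_t\eta_t^2$.*

Assume $\sigma>0$. All iterates lie within $C_1\theta$ of the starting state. If that state is farther than $2C_1\theta$ from every minimizer, compactness bounds the final error below by a positive constant. So assume that all iterates are within $3C_1\theta$ of a fixed minimizer $x^\star$.

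Let $y_t$ follow (1) for the loss $\bar{\mathcal L}$, with the same start and step sizes. Put $e_t=x_t-y_t$ and $\chi_t=\operatorname{grad}\bar{\mathcal L}-\operatorname{grad}\ell_t$. By (5),
$$e_{t+1}=e_t+\eta_t\chi_t(x_t)+O(\eta_t\|e_t\|+\eta_t^2).$$
The $\chi_t(x_t)$ are bounded martingale differences, and $\sigma\le\theta$. So for small $\theta$, summing gives $\max_t\|e_t\|_{L^2}=O(\sigma)$.

The terms $\chi_t(x_t)-\chi_t(x^\star)$ are martingale differences of size $O(\theta)$. The final value of $e_t$ is therefore $\sum_t\eta_t\chi_t(x^\star)$, up to an $L^2$ error of $O(\theta\sigma)$. Applying the smooth map $x\mapsto X$, we find that at the final time
$$X-G^\star=Z+S+E,\qquad S=\sum_t\eta_t\Xi_t,\qquad\|E\|_{L^2}=O(\theta\sigma).$$
Here $Z$ is deterministic, and the $\Xi_t=dX_{x^\star}[\chi_t(x^\star)]$ are independent and centered.

By relabeling symmetry, $\|\Xi_t\|$ has the same value $\nu=\nu(N,B)$ for every batch. We have $\nu>0$, because $X_{12}$ moves at nonzero speed under a batch containing both indices and stays fixed under a batch containing neither.

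Let $S'$ be an independent copy of $S$. Then $W=\|S-S'\|^2$ has mean $2\nu^2\sigma^2$. The summands of $S-S'$ are independent and centered with deterministic norms, so $\mathbb EW^2\le3(\mathbb EW)^2$. By the Paley–Zygmund inequality,
$$\mathbb P\big(\|Z+S\|\le\nu\sigma/4\big)^2\le\mathbb P\big(W\le\mathbb EW/8\big)\le1-\tfrac13\big(\tfrac78\big)^2<\tfrac34 .$$
Thus $\|Z+S\|>\nu\sigma/4$ with probability at least $0.13$. For small $\theta$, Chebyshev's inequality gives $\mathbb P(\|E\|>\nu\sigma/8)\le0.03$. This proves the claim.

**Combining the claims.** Take $\beta$ from Claim 1 with $a=\theta/2$. Let $s\le T$ be the least index for which $H=\sum_{t=s}^{T-1}\eta_t\le\theta$, and let $c'>0$ be a small constant.

If $H\ge c'\operatorname{err}(x_0)$, apply Claim 2 from $x_s$ and use $\sigma\ge H/\sqrt T$.

Otherwise, since $\operatorname{err}(x_0)\le2N$, a small enough $c'$ ensures that $H\le\theta/2$ and that the steps from time $s$ on change the error by at most $\frac12\min(\beta,\operatorname{err}(x_0))$. If $s=0$, the final error is at least $\operatorname{err}(x_0)/2$. If $s>0$, then $\eta_{s-1}>\theta/2$, and Claim 1 gives final error at least $\beta/2$ with probability at least $1/2$. ∎

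## C Proofs of Results From Section 6

### C.1 Proof of Theorem 7

Write $U=U^\circ$, $G=U^\top U$ and $x^\circ=(U,U)$, and let $\mathcal O$ be the orbit of $x^\circ$ under $O(d)$. The simplex ETF is itself group-balanced in every dimension $d\ge N-1$, and its inner products are rational.

Let $\mathcal M$ be the manifold of aligned states with the same rank as $U$. Steps of size at most $1/16$ preserve $\mathcal M$, since they multiply both views by the invertible matrix $MR^{-1}$ of Appendix A. Let $\zeta$ be the geodesic distance to $\mathcal M$. Then $\zeta\le2\rho$, and $\zeta^2$ is smooth near $\mathcal O$.

The normal space of $\mathcal M$ at $x^\circ$ is the orthogonal sum of two families:

- the antisymmetric directions $(Z,-Z)$ with $z_i\perp u_i$;
- the directions $(v\mathbf 1^\top,v\mathbf 1^\top)$ with $v\perp\operatorname{range}U$, which occur only for the ETF with $d\ge N$.

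**Step 1: sharpness on $\mathcal M$.** Group the batches into classes $\mathcal C$ by their loss at $x^\circ$. Each sum $\sum_{\mathcal B\in\mathcal C}\ell_{\mathcal B}$ is invariant under the symmetries of $U$. Its gradient with respect to $u_i$ or $v_i$ is therefore fixed by the stabilizer of $u_i$, and so is radial. Hence, for any tangent direction $h$, the numbers $a_{\mathcal B}=d\ell_{\mathcal B}[h]$ sum to zero on each class.

The function $\widetilde{\mathcal L}$ is the average of $\max(\ell_{\mathcal B},\ell_{\mathcal B'})$ over pairs of distinct batches. In its directional derivative, the pairs from two different classes contribute a multiple of a class sum, which is zero. Within a class, we write $\max(a,a')=\frac12(a+a')+\frac12|a-a'|$, and the first terms again sum to zero. The directional derivative is thus a positive multiple of
$$\sum_{\mathcal C}\sum_{\mathcal B,\mathcal B'\in\mathcal C}|a_{\mathcal B}-a_{\mathcal B'}|.\tag{11}$$
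It vanishes only if every $a_{\mathcal B}$ is zero.

Suppose this happens for a direction $h=(H,H)$ tangent to $\mathcal M$ and orthogonal to $\mathcal O$. Put $\dot G=U^\top H+H^\top U$, which has zero diagonal. Then, at $\beta=1$,
$$\sum_{i\in\mathcal B}\frac{\sum_{j\in\mathcal B}e^{\beta G_{ij}}\dot G_{ij}}{\sum_{j\in\mathcal B}e^{\beta G_{ij}}}=0\qquad\text{for all }\mathcal B .$$
At $\beta=0$, this linear system in $(\dot G_{ij})_{i<j}$ has full column rank by (8). Choose a maximal minor that is nonzero there. After clearing denominators, it has the form $\sum_lc_le^{\beta\alpha_l}$, with distinct algebraic $\alpha_l$ and rational $c_l$ that are not all zero.

The Lindemann–Weierstrass theorem [17] states that exponentials of distinct algebraic numbers are linearly independent over the algebraic numbers. So the minor is nonzero at $\beta=1$, and $\dot G=0$.

Thus $U^\top H$ is skew-symmetric. Orthogonality to $\mathcal O$ means that $HU^\top$ is symmetric. It follows that
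$$\|U^\top H\|^2=-\operatorname{tr}\big((U^\top H)^2\big)=-\|HU^\top\|^2,$$
so both matrices vanish. If $U$ spans $\mathbb R^d$, then $H=0$. For the ETF, $H=v\mathbf 1^\top$ with $v\perp\operatorname{range}U$. This direction is normal to $\mathcal M$, so again $H=0$.

Hence (11) is positive on the compact set of unit directions tangent to $\mathcal M$ and orthogonal to $\mathcal O$. Since $\widetilde{\mathcal L}$ is a rotation-invariant average of maxima of smooth functions, $\widetilde{\mathcal L}-\widetilde{\mathcal L}(x^\circ)\ge c\rho$ on $\mathcal M$ near $\mathcal O$. Lipschitz continuity extends this to all states near $\mathcal O$:
$$\widetilde{\mathcal L}(x)-\widetilde{\mathcal L}(x^\circ)\ge c\rho(x)-C\zeta(x).\tag{12}$$

**Step 2: drift of $\rho$.** Let $\bar x_t\in\mathcal O$ be nearest to $x_t$, and put
$$\xi_t=\langle\operatorname{grad}\ell_t(x_t),\,x_t-\bar x_t\rangle/\rho_t,$$
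with $\xi_t=0$ if $\rho_t=0$. By (5), the recursion of Lemma 3 holds for some $L\ge1$, and
$$\rho_t\xi_t=\ell_t(x_t)-\ell_t(x^\circ)+O(\rho_t^2).$$
We have $\mathbb E_t\ell_t(x_t)=\widetilde{\mathcal L}(x_t)$. We also have $\mathbb E_t\ell_t(x^\circ)\le\widetilde{\mathcal L}(x^\circ)$, because the kept batch is one of the two drawn. By (12), for small enough constants $\mu,r\in(0,1/16]$,
$$\mathbb E_t\xi_t\ge\mu\qquad\text{whenever }0<\rho_t\le r\text{ and }\zeta_t\le\mu\rho_t.\tag{13}$$

**Step 3: contraction of $\zeta$.** We bound the Hessian of $\ell_{\mathcal B}$ at $x^\circ$ on the normal space. The loss is invariant under exchanging the two views, so there are no cross terms between the two families.

For a unit vector $v\perp\operatorname{range}U$, the geodesic in direction $(v\mathbf 1^\top,v\mathbf 1^\top)$ has $X_{ij}(s)=G_{ij}+(1-G_{ij})\sin^2s$. The second derivative of every batch loss along it is positive.

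Along the geodesic in direction $(Z,-Z)$, the symmetric part of $X(s)-G$ has entries
$$-s^2\Big(z_i^\top z_j+\tfrac12G_{ij}(\|z_i\|^2+\|z_j\|^2)\Big)+O(s^3).$$
The loss is convex in $X$, and its gradient at $G$ is symmetric. So its second derivative is at least
$$\frac4B\sum_{i\ne j\in\mathcal B}P_{ij}\Big(2\|z_i\|^2-z_i^\top z_j-\tfrac12G_{ij}(\|z_i\|^2+\|z_j\|^2)\Big).$$

Fix a pair $i\ne j$, and put $p=\|u_i-u_j\|>0$ and $\alpha=(P_{ij}-P_{ji})/(P_{ij}+P_{ji})$. Since $P_{ij}/P_{ji}=Z_j/Z_i\in[e^{-p},e^p]$, we have $|\alpha|\le\tanh(p/2)\le p/2$. The pair contributes a positive multiple of
$$\big(1+\tfrac{p^2}2+2\alpha\big)\|z_i\|^2+\big(1+\tfrac{p^2}2-2\alpha\big)\|z_j\|^2-2z_i^\top z_j .$$
The matrix of this form has positive trace and determinant at least $p^4/4$. The Hessian in this direction is therefore at least $c\sum_{i\in\mathcal B}\|z_i\|^2$.

Each index lies in the kept batch with probability bounded below, since it may lie in both draws. The expected Hessian is thus uniformly positive definite on the normal spaces along $\mathcal O$. By continuity, the same holds at nearby points of $\mathcal M$.

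Write $x=\exp_y(\omega)$, where $y\in\mathcal M$ and $\omega$ is normal with $\|\omega\|=\zeta(x)$. Put $f(s)=\ell_{\mathcal B}(\exp_y(s\omega))$. Invariance of $\mathcal M$ makes $\operatorname{grad}\ell_{\mathcal B}(y)$ tangent to $\mathcal M$, so $f'(0)=0$. For the updated state $x'$, the derivative of $\zeta(x')^2$ at $\eta=0$ is
$$-2f'(1)=-2\operatorname{Hess}\ell_{\mathcal B}(y)[\omega,\omega]+O(\zeta^3).$$
The smooth function $(\eta,x)\mapsto\zeta(x')^2$ vanishes to second order on $\mathcal M$ for every small $\eta$. Its second derivative in $\eta$ is therefore $O(\zeta^2)$. After decreasing $\mu$ and $r$, we obtain
$$\mathbb E_t\zeta_{t+1}^2\le(1-\mu\eta_t)\zeta_t^2\qquad\text{whenever }\rho_t\le r\text{ and }\eta_t\le r.\tag{14}$$

**Step 4: the schedule.** Set
$$\eta=\frac{\mu r}{20L^2\Lambda},\qquad\gamma=\frac{\mu\eta}2,\qquad b_t=r(1-\gamma)^{\max(t-2n,0)}.$$
These satisfy the deterministic conditions of Lemma 3 with $\mu_t=\mu$. For use in C.2, we start at any deterministic time $t_0\le n$ with $\rho_{t_0}\le c_3\sqrt\delta$, where $c_3\le r/2$.

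By (14), the process
$$W_t=\zeta_t^2\,(1-\mu\eta)^{-(\min(t,2n)-t_0)},$$
stopped at the exit time $\tau_0$, is a nonnegative supermartingale. Let $\tau$ be the first time at which $W_t>(\mu r/2)^2$. For small $c_3$, the maximal inequality gives $\mathbb P(\tau\le\min(T,\tau_0))\le\delta/3$.

For $t<\tau$ with $t\le T$ we have $\zeta_t\le\mu b_t/2$, because $(1-\mu\eta)^n\le(1-\gamma)^{2n}$. So (13) supplies the drift condition of Lemma 3, and $\mathbb P(\tau_0\le\min(T,\tau))\le\delta/3$. Outside these two events, $\rho_T\le b_T\le e^{-\gamma n}$. ∎

### C.2 Proof of Corollary 2

We work in the $2N$-dimensional span of the initial columns, so the constants do not depend on $d$. Let $y(0)$ be the Gram–Schmidt orthonormalization of these columns. Then $\mathbb E\|x_0-y(0)\|^2\to0$ as $d\to\infty$.

Let $y(s)=(U(s),V(s))$ be the Riemannian gradient flow of $\bar{\mathcal L}$. By uniqueness of the flow, the Gram matrix of its $2N$ columns stays invariant under relabeling the samples and exchanging the views. So all batches have the same loss at $y(s)$.

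The matrix $-\nabla_X\bar{\mathcal L}$ is likewise invariant. Its entries sum to zero and its trace is at least $2/(1+e^2)$, so it equals $\alpha(s)\Pi$ with $\alpha(s)\ge c>0$. For a scalar function $\beta(s)$, the flow is
$$\dot U=\alpha V\Pi-\beta U,\qquad\dot V=\alpha U\Pi-\beta V.$$
The component $(U+V)\Pi$ grows at rate $\alpha-\beta$. The components $(U-V)\Pi$, $U\mathbf 1$ and $V\mathbf 1$ grow at rate at most $-\beta$. Initially $(U+V)\Pi$ has Gram matrix $2\Pi$, so $y(s)$ converges to an aligned ETF. Fix $s_0$ such that $\rho(y(s))\le c_3\sqrt\delta/2$ for all $s\ge s_0$.

During the constant phase, put $y_t=y(t\eta)$ and $e_t=x_t-y_t$. By (5) and the ties at $y_t$,
$$\mathbb E_t\big\langle\operatorname{grad}\ell_t(x_t)-\operatorname{grad}\bar{\mathcal L}(y_t),\,e_t\big\rangle=\widetilde{\mathcal L}(x_t)-\bar{\mathcal L}(x_t)+O(\|e_t\|^2)\ge-C\|e_t\|^2.$$
Hence $\mathbb E\|e_{t+1}\|^2\le(1+C\eta)\,\mathbb E\|e_t\|^2+C\eta^2$.

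Let $t_0=\lceil s_0/\eta\rceil$, which is at most $n$ when $K$ is large. Iterating gives $\mathbb E\|e_{t_0}\|^2\le C(s_0)\,(\mathbb E\|e_0\|^2+\eta)$. For large $K$, Markov's inequality then shows that $\rho(x_{t_0})\le c_3\sqrt\delta$ with probability at least $1-\delta/3$. Apply Step 4 of C.1 from time $t_0$, and use $\operatorname{err}\le2\sqrt N\rho$. ∎

### C.3 Proof of Corollary 3

Each equatorial vertex is the axis of a half-turn symmetry, and each pole is the axis of a rotation of order $m$. So the configuration is group-balanced. It spans $\mathbb R^3$ and has algebraic inner products, so Theorem 7 applies. The symmetry argument in Step 1 of C.1 shows that it is a critical point of both losses.

It remains to find a direction of negative curvature. Let $\theta_i$ be the angles of the equatorial vertices, and put $z_i=\cos2\theta_i$. Keep the poles fixed, and move the equatorial vertices in both views along
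$$u_i(s)=\cos(sz_i)\,u_i+\sin(sz_i)\,e_3 .$$
For equatorial $i,j$, at $s=0$,
$$\dot G_{ij}=0,\qquad\ddot G_{ij}=2z_iz_j-(z_i^2+z_j^2)\cos(\theta_i-\theta_j).$$
Averaging $\ddot G_{ij}$ over a common rotation of the two angles gives $\cos2\theta-\cos\theta$, where $\theta=\theta_i-\theta_j$.

The poles contribute $O(1/m)$ to the second derivative of either loss. As $m\to\infty$, that second derivative therefore tends to a positive multiple of
$$J=\int_0^\pi\psi(\theta)(\cos2\theta-\cos\theta)\,d\theta .$$
For the full-batch loss, $\psi(\theta)=e^{\cos\theta}$. For $\bar{\mathcal L}$,
$$\psi(\theta)=\mathbb E\,\frac{e^{\cos\theta}}{e+e^{\cos\theta}+\sum_{l=1}^{B-2}e^{\cos\varphi_l}},$$
where the $\varphi_l$ are independent uniform angles. In both cases $\psi'<0$ on $(0,\pi)$. Integration by parts gives
$$J=\int_0^\pi\psi'(\theta)\sin\theta\,(1-\cos\theta)\,d\theta<0 .$$
So for all large $m$, both Hessians have a negative eigenvalue. ∎
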